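# Lazy Robust Submodular Partitioning Needs Its Memory: A Nearly Tight Memory–Query Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust submodular partitioning divides $n$ elements into $m$ blocks of size $k$ so as to maximize the smallest block value. The greedy algorithm of Wang, Bai, Lavania and Bilmes owes its speed to lazy evaluation, which stores $nm$ marginal gains. We show that, in the value-oracle model, any algorithm that saves most of this memory must on some instances pay in queries or in quality.

For $m,k\ge\log^3 n$ and fixed $\varepsilon>0$, we construct monotone submodular functions with $O(\log n)$-bit values on which lazy greedy finds an optimal partition with $O(nm)$ queries. On these functions, every randomized algorithm with $s$ bits of memory, where $\log n\le s=o(nm)$, needs $\tilde\Omega(nm\cdot\min\{nm/s,k\})$ queries to obtain even a $(1-1/e+\varepsilon)$-approximation. For $s$ above a constant times $n\log n$, a simple implementation of greedy matches this bound within a factor $O(\log^3 n)$.

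## Introduction

Wang et al. (2019) generate fixed mini-batch sequences by maximizing $\min_j f(A_j)$ over partitions of a ground set $V$ into $m$ blocks of size $k$. Here $n=|V|=mk$, and $f$ is monotone submodular with $f(\emptyset)=0$. Their Algorithm 1 repeatedly takes a non-full block of least value and gives it the unassigned element of largest gain. A direct implementation makes $\Theta(n^2)$ queries. Lazy evaluation (Minoux, 1978) is much faster in their experiments, but it keeps a priority queue of $n$ entries for each block. On ImageNet its peak memory is 151 GB.

They offer two remedies. Building the queues on the fly preserves the output and saves about 25% in practice, but nothing in the worst case. Hierarchical partitioning brings the memory down to 4.6 GB, but it changes the output and has a weaker guarantee. This leaves a natural question: can some algorithm have the speed of lazy evaluation, the solution value of greedy, and the memory of the hierarchy?

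For general monotone submodular functions given by a value oracle, the answer is no. Take $m=k=\sqrt n$, for example. On our instances, lazy greedy finds an optimum with $O(n^{3/2})$ queries. An algorithm with $O(n\log n)$ bits needs $\Omega(n^2/\log^3n)$ queries to reach a $1-1/e+\varepsilon$ fraction of that value. This is nearly the cost of using no lazy evaluation at all. The algorithm may be randomized, may query arbitrary sets, and need not resemble greedy. Theorem 1 gives the general lower bound, and Theorem 2 gives the nearly matching algorithm.

**Related work.** Later work has concentrated on approximation ratios. Wang et al. (2021) obtain constant factors for constrained robust partitioning by round-robin greedy methods. Boehmer (2026) obtains $2/5$ without block size constraints. Mirrokni et al. (2008) prove a $1-1/e$ value-oracle barrier for welfare maximization, and our payoff function is a variant of their hidden-partition construction. Their instances are hard regardless of memory, whereas ours must be easy for one prescribed algorithm.

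Streaming lower bounds for submodular maximization (e.g., Norouzi-Fard et al., 2018) rely on restricted access to the input. With unrestricted oracle access, superlinear memory–query trade-offs are known in convex optimization (Marsden et al., 2022; Blanchard et al., 2023; Chen and Peng, 2023; Menart et al., 2026). We know of no earlier trade-off of this kind for a submodular problem.

Our proof also borrows three general ideas. Cutting a computation into segments and taking a union bound over memory states follows Borodin and Cook (1982). Forcing unpredictable look-ups into a table is familiar from memory-hard functions (Percival, 2009). The communication pattern between blocks is the dissemination barrier of Hensgen et al. (1988).

## A Efficiency of Partitioning with Bounded Memory

Write $f(v|X)=f(X+v)-f(X)$, and let OPT be the optimal value. Logarithms are base 2. Ties between elements, and between blocks, are broken by fixed orders.

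*Lazy greedy* keeps a key for each block–element pair $(j,v)$, initially $f(\{v\})$. In a step for block $j$, it takes the unassigned element $v$ of largest key. If that key was computed during the present step, it assigns $v$ to the block. Otherwise it replaces the key by $f(v|A_j)$, at the cost of one query, and repeats. Let $Q(f)$ be its total number of queries.

An *$s$-bit algorithm* has free access to a random string. For each value of the string, it is an automaton with at most $2^s$ states. Each non-halting state specifies a query $X\subseteq V$, and the state and the answer $f(X)$ determine the next state. Computation between queries is unrestricted. The output may be any function of the random string and the entire transcript, so storing the output is free.

**Theorem 1.** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Let $n=mk$ be sufficiently large, with $m,k\ge\log^3n$. There is a distribution over monotone submodular functions $f:2^V\to\{0,\dots,n^{11}\}$, with $f(\emptyset)=0$, such that:*

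*(a) On every function in the support, lazy greedy returns an optimal partition and $Q(f)\le7nm$.*

*(b) Let $\log n\le s\le\gamma nm$. If an $s$-bit algorithm makes at most $T$ queries and returns a partition of value at least $(1-1/e+\varepsilon)\mathrm{OPT}$ with probability at least $1/3$, then*
$$T\ \ge\ \gamma\,\frac{nm}{\log n}\,\min\left\{\frac{nm}{s},\ \frac{k}{\log^2n}\right\}.\tag{1}$$

## B Short Priority Queues for Robust Partitioning with Lazy Evaluation

The following implementation of greedy nearly attains (1). Each block stores at most $H$ keys, together with a *cutoff* that bounds the gains of all unstored elements. Initially the queues are empty. A step for block $j$ proceeds as follows.

1. Delete the assigned elements from the queue.
2. While the largest stored key exceeds the cutoff, consider its element. If the key was computed in this step, assign the element and end the step. Otherwise recompute the key.
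3. If no stored key exceeds the cutoff, *rebuild* the queue. Evaluate all unassigned elements and store the best $H$. Set the cutoff to the next best key, or to $-\infty$ if there is none. Assign the best element.

**Theorem 2.** *Let $f$ be monotone submodular with $O(\log n)$-bit integer values, and let $1\le H\le n$. This algorithm returns the same partition as lazy greedy. It uses $O((n+mH)\log n)$ bits and*
$$O\left(\min\left\{n^2,\ \frac nH\,\big(Q(f)+nm\big)\right\}\right)$$
*queries.*

Suppose $s\le\gamma nm$ is at least a sufficiently large constant times $n\log n$, and take $H=\Theta(s/(m\log n))$. Whenever $Q(f)=O(nm)$, Theorem 2 gives $O(nm\min\{k,\ nm\log n/s\})$ queries. This is within a factor $O(\log^3n)$ of (1).

## C Proof of Theorem 1

We plant a sequence of choices for each block. The sequence begins with $K$ rounds. In each round the block must find a *winner* inside a small random bucket of elements. The buckets differ from block to block, and the lazy keys remember all of them. An algorithm with little memory must rediscover them repeatedly.

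Two shortcuts have to be excluded. First, an algorithm could locate a bucket by querying large sets. We give each block random forbidden elements, whose presence erases the bucket information from the answer. Second, an algorithm could finish one block before starting another. We make the blocks pass random messages through the elements they leave unassigned, so that a round can begin only after every block has finished the previous one. After the last round, the planted sequences lead to a hidden partition of high value.

Throughout, $n$ is sufficiently large and implicit constants may depend on $\varepsilon$. We use the following Chernoff bound (Mitzenmacher and Upfal, 2005, Theorem 4.4). If $Z$ is a sum of independent indicators, then
$$\Pr[Z\ge x]\le2^{-x}\qquad\text{for }x\ge6\,\mathbb EZ.\tag{2}$$

### C.1 The function

Set
$$\delta=\min\{\varepsilon/2,\,1/10\},\qquad d=\lceil\log m\rceil,\qquad\lambda=\lceil4\log n\rceil,\qquad K=\left\lfloor\frac{\delta k}{1+2d\lambda}\right\rfloor,$$
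$$\ell=\lceil(1-3\delta)k\rceil,\qquad a=\lfloor\delta k\rfloor,\qquad L=1+K(1+2d\lambda)+\ell,\qquad N=m(k-L+K).$$
Then $K=\Omega(k/\log^2n)$, $L\le(1-\delta)k$, and $N\ge\max\{\delta n,2mK\}$. Blocks are indexed modulo $m$.

**Definition 1 (positions).** Let $p_t=2+(t-1)(1+2d\lambda)$ for $1\le t\le K+1$. Position 1 is the *seed* position. For $t\le K$, *round* $t$ occupies positions $p_t,\dots,p_{t+1}-1$. It consists of the *search* position $p_t$, followed by *exchanges* $0,\dots,d-1$. Each exchange has $\lambda$ *send* positions followed by $\lambda$ *receive* positions. The last $\ell$ positions $p_{K+1},\dots,L$ are *payoff* positions.

**Definition 2 (elements and labels).** Each block $j$ gives each element $v$ a label $c_j(v)\in\{0,\dots,L\}$. It also has one *planted* element at each position. There are four kinds of elements, and the random choices for different kinds are independent.

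1. *Seeds.* The seed $\sigma_j$ is planted for $j$ at position 1, and $c_j(\sigma_j)=1$.
2. *Data.* There are $N$ data elements. Choose $mK$ distinct *winners* $w_{j,t}$ among them uniformly at random. Plant $w_{j,t}$ for $j$ at $p_t$, and set $c_j(w_{j,t})=p_t$. Every other pair $(j,v)$ with $v$ a data element is *free*. Independently, each free pair has label 0 with probability $1/2$, and otherwise a uniform label in $\{p_1,\dots,p_K\}$.
3. *Messages.* For each $j$ and each send position $p$, in exchange $i$ of its round, there are two elements. Both have label $p$ for $j$ and label $p+\lambda$ for $j+2^i$. An independent fair bit chooses one to be planted for $j$ at $p$. The other is planted for $j+2^i$ at $p+\lambda$. The $\lambda$ bits of one sender in one exchange form a *message*.
4. *Payoff.* For each payoff position $p$ there are $m$ elements, with label $p$ for every block. An independent uniform bijection plants one for each block. Let $Y$ be the set of payoff elements, and let $O_j$ consist of the $\ell$ planted for $j$.

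All unspecified labels are 0. Let $P_{j,p}$ be the set of elements planted for $j$ at positions $1,\dots,p$.

There are $m(L-K)+N=n$ elements. The sets $P_{j,L}$ are disjoint, and together they contain every non-data element.

**Definition 3 (guiding function).** Let $\chi(X)$ count the pairs $(j,v)$ with $\sigma_j,v\in X$ and $c_j(v)=0$. Call $X$ *clean* if $\chi(X)=0$. A clean set contains at most one seed. Put $\omega_p=5n(L+1-p)$ and
$$h(X)=\begin{cases}\sum_{p\in\{c_j(v):\,v\in X\}}\omega_p&\text{if $X$ is clean and contains }\sigma_j,\\ \omega_2|X|&\text{if $X$ contains no seed},\\ 0&\text{if $X$ is not clean}.\end{cases}$$
The *bonus* $b(X)$ is 1 if $X=P_{j,p}$ for some $j$ and some search, send or payoff position $p$. Otherwise it is 0. Define
$$F(X)=n^7|X|+\big[h(X)-5n^3|X|\chi(X)\big]+\big[b(X)-|X|^2\big].$$

**Lemma 1.** *$F$ is monotone submodular, and $0=F(\emptyset)\le F\le2n^8$.*

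*Proof.* For a set function $r$ and distinct $x,x'\notin X$, write
$$\Delta r=r(X+x+x')-r(X+x)-r(X+x')+r(X).$$
The second bracket is submodular because $\Delta b\le2=\Delta|X|^2$.

The function $\chi$ is a sum of indicators of containing a pair, so $\Delta\chi\ge0$. Hence
$$\Delta\big(|X|\chi\big)=(|X|+1)\Delta\chi+\chi(X+x+x')-\chi(X)\ \ge\ \chi(X+x+x')-\chi(X).\tag{3}$$
Also $0\le h\le5n^3$. For the first bracket there are three cases.

- If $X$ is not clean, then $\Delta h=0$ and (3) is nonnegative.
- If $X$ is clean and $X+x+x'$ is not, then $\Delta h\le5n^3$ and (3) is at least 1.
- If $X+x+x'$ is clean, only $h$ contributes. With no seed present, $h$ is modular. With a seed in $X$, it is a coverage function. If $x$, say, is the seed, then $h(x'|X+x)\le\omega_2=h(x'|X)$.

Finally, $|X|\chi(X)\le n^3$, so every gain is at least $n^7-5n^6-5n^3-2n>0$. The upper bound on $F$ is immediate. □

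**Definition 4 (payoff function).** Let
$$\psi(x)=\begin{cases}1-x/\ell&x\le a,\\ (1-a/\ell)\big(1-\frac1{\ell-a}\big)^{x-a}&x\ge a,\end{cases}\qquad\varphi(x)=\ell(1-\psi(x)).$$
For $Z\subseteq Y$, with $z=|Z|$ and $z_j=|Z\cap O_j|$, define
$$u(Z)=\psi(z)\prod_j\frac{1-z_j/\ell}{\psi(z_j)},\qquad g(Z)=\ell(1-u(Z)).$$

**Lemma 2.** *The function $g$ is monotone submodular, its gains are at most 1, and $\varphi(z)\le g(Z)\le\ell$. If $Z\subseteq O_j$ for some $j$, then $g(Z)=z$. If all $z_j\le a$, then $g(Z)=\varphi(z)$.*

*Proof.* The last two claims follow by substitution. Put $\zeta_j=\max\{z_j,\min\{z,a\}\}$. We have
$$\frac{\psi(x+1)}{\psi(x)}=1-\frac1{\ell-\min\{x,a\}}.$$
Checking the cases $z_j\le a$ and $z_j>a$ shows that adding $v\in O_j\setminus Z$ multiplies $u$ by $1-1/(\ell-\zeta_j)$. Therefore $0\le u(Z)\le\psi(z)$, and
$$g(v|Z)=\frac{\ell\,u(Z)}{\ell-\zeta_j}\ \ge 0 .$$
This gain is 1 at $Z=\emptyset$.

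Now add another element $v'\in O_i$ to $Z$. If $\zeta_j$ is unchanged, the gain of $v$ does not increase. Otherwise $\zeta_j$ grows by one, and either $i=j$ or $z<a$. In both cases $\zeta_i=\zeta_j$ before the addition. So $u$ is multiplied by $(\ell-\zeta_j-1)/(\ell-\zeta_j)$, and the gain of $v$ is unchanged. □

**Definition 5 (objective).** Let $\kappa=F(P_{j,L})$, which depends neither on $j$ nor on the random choices. With $y=|X\cap Y|$, set
$$G(X)=n^9|X\setminus Y|+\big\lceil n^9g(X\cap Y)\big\rceil+y(2n-y),$$
$$f(X)=G(X)+\min\{F(X),\kappa\}.$$

Rounding affects a second difference only when both added elements lie in $Y$, and then by less than 2. The term $y(2n-y)$ contributes $-2$ in that case. Thus $G$ is monotone submodular. Truncation preserves monotone submodularity, so $f$ is monotone submodular too. Its values are integers in $[0,n^{11})$, and $f(\emptyset)=0$.

### C.2 The run of lazy greedy

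**Lemma 3.** *Name each block after the seed it receives. For $p\le L$, block $j$ equals $P_{j,p}$ after its $p$-th step.*

*Proof.* The value $f(P_{j,p})$ is independent of $j$ and strictly increasing in $p$. So, as long as the claim holds, all blocks complete step $p-1$ before any begins step $p$.

Call $f(v|X)-n^9-n^7$ the *reduced gain*. At the empty set, a seed has reduced gain $\omega_1-1$, and any other element has at most $\omega_2+2n$. Hence each block first takes a seed.

Let $2\le p\le L$ and $X=P_{j,p-1}$. The gain under $G$ is at most $n^9+2n$ for every element, and at least $n^9$ for the element planted at $p$. Truncation at $\kappa$ can only lower a gain, and it does not affect the planted element. The term $b(X)-|X|^2$ changes by an amount in $[-2n,0]$. Writing $q=c_j(v)$, the reduced gain of $v$ is therefore
$$\begin{cases}\ge\omega_p-2n&\text{if $v$ is planted for $j$ at }p,\\ \le\omega_q+2n&\text{if }q\ge p,\\ \le2n&\text{if }q<p.\end{cases}\tag{4}$$

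Consecutive weights differ by $5n$, and $\omega_L=5n$. So the planted element beats every element with a different label. It is available because the planted sets are disjoint.

Among elements of label $p$, the planted one maximizes the gain under $G$, by Lemma 2. At a search, send or payoff position, its bonus makes it strictly best. At a receive position, the only other element of label $p$ has already been taken by the sender. □

*Proof of Theorem 1(a).* After $L$ steps per block, only data elements remain, and all gains equal $n^9$. Every final block has value $n^9k+\ell(2n-\ell)+\kappa$. In any partition some block has at most $\ell$ payoff elements, and that block has at most this value. So the greedy partition is optimal.

Fix a pair $(j,v)$ and let $q=c_j(v)$. Its key is recomputed at most once per step, and only if it is at least the gain of the element chosen in that step.

Consider steps $2,\dots,L$. By (4), after a recomputation at a step $p<q$ there is none before step $q$. After a recomputation at a step $p>q$ there is none through step $L$. So these steps cost at most three queries for the pair, and step 1 costs at most one.

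After step $L$, the first recomputation sets the key to $n^9$. A second leaves it unchanged, so $v$ is then assigned. In total, $Q(f)\le n+6nm\le7nm$. □

### C.3 Algorithms with little memory

Fix the algorithm's random string, and assume $T\le n^2$, since otherwise (1) holds.

Define a *reference oracle* $f^\circ$ by replacing $g(Z)$ with $\varphi(|Z|)$ and deleting the bonuses at payoff positions. The constant $\kappa$ is unchanged. Write $G^\circ$ for the resulting version of $G$. The oracle $f^\circ$ takes integer values in $[0,n^{11})$ and is independent of $O_1,\dots,O_m$. The next three lemmas concern the algorithm run on $f^\circ$, stopped after $T$ queries.

**Definition 6.** A query $X$

- *touches* $(j,v)$ if it is clean and contains $\sigma_j$ and $v$;
- *reaches* $(j,p)$ if it is clean and $\{v\in X:c_j(v)\le p\}=P_{j,p}$;
- *tests* $v$ *at* $(j,t)$ if it reaches $(j,p_t-1)$ and $v$ is its only element with $c_j(v)=p_t$.

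A query that reaches $(j,p)$ also reaches all earlier positions of $j$. A query reaches $(j,p_t)$ exactly when it tests $w_{j,t}$ at $(j,t)$.

**Lemma 4 (rounds occur in order).** *With probability $1-o(1)$, the following holds for all $t\le K$ and all $j,j'$. If a query reaches $(j',p_{t+1}-1)$, then it or an earlier query reaches $(j,p_t)$.*

*Proof.* Consider a message $\beta$ from $j$ to $j'$, in an exchange occupying positions $q+1,\dots,q+2\lambda$. Condition on all other random choices.

Receive positions carry no bonus. So $f^\circ$ depends on $\beta$ only through the bonuses of $P_{j,p}$ with $p>q$ and of $P_{j',p}$ with $p>q+2\lambda$. Deleting these bonuses gives an oracle independent of $\beta$. The runs on the two oracles make the same queries up to and including the first that reaches $(j,q)$ or $(j',q+2\lambda)$.

Each query in the modified run reaches $(j',q+2\lambda)$ for at most one value of $\beta$. Hence, except with probability $T2^{-\lambda}\le n^{-2}$, the pair $(j',q+2\lambda)$ is reached only after $(j,q)$. There are at most $n$ messages, so this holds for all of them with probability at least $1-1/n$.

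On this event, once block $j'$ has been reached at the end of exchange $i$, both $j'$ and $j'-2^i$ have been reached at the position preceding that exchange. Apply this for $i=d-1,\dots,0$. Every residue modulo $m$ is a sum of distinct numbers among $2^0,\dots,2^{d-1}$, which proves the lemma. □

Let $B=\lfloor N/(400K)\rfloor$, so that $B\ge N/(800K)$. Call $(j,t)$ *lucky* if $w_{j,t}$ is among the first $B$ distinct elements tested at $(j,t)$.

**Lemma 5 (winners require search).** *With probability at least $9/10$, at most $mK/10$ pairs are lucky.*

*Proof.* Fix $(j,t)$. Condition on all labels, all messages, and all winners except $w_{j,t}$. Let $C$ be the set of data elements $v$ with $c_j(v)=p_t$ that are not among the other winners. Every choice $w_{j,t}\in C$ gives the labels the same likelihood. So $w_{j,t}$ is uniform on $C$.

Delete the bonuses of $P_{j,p}$ for $p\ge p_t$. The resulting run, and its list of elements tested at $(j,t)$, do not depend on $w_{j,t}$. Its queries agree with those of the original run up to and including the first test of $w_{j,t}$ at $(j,t)$. So the conditional probability of being lucky is at most $B/|C|$.

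Unconditionally, $|C|-1$ has distribution $\mathrm{Bin}(N-mK,1/(2K))$. Using $\mathbb E[1/(1+\mathrm{Bin}(\nu,\pi))]\le1/((\nu+1)\pi)$ and $N\ge2mK$, we get
$$\Pr[(j,t)\text{ is lucky}]\le4KB/N\le1/100.$$
Markov's inequality finishes the proof. □

Set
$$U=\left\lfloor\frac{mN}{10^4}\right\rfloor,\qquad W=\left\lfloor\frac U{36\log n}\right\rfloor,\qquad R=\left\lceil\frac{sK}U\right\rceil,\qquad J=\left\lfloor\frac KR\right\rfloor.$$
Since $U=\Theta(nm)$, we can choose $\gamma$ so that $s\le U/3$. Then $R\le K$ and $J\ge K/(2R)$. Divide the first $JR$ rounds into $J$ *epochs* of $R$ consecutive rounds. A free pair *belongs* to an epoch if its label is one of that epoch's search positions.

**Lemma 6 (memory locates few bucket elements).** *With probability $1-o(1)$, the following holds for every state and every epoch. The first $W$ queries made from that state touch fewer than $mRB/2$ free pairs belonging to that epoch.*

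*Proof.* Condition on the winners and messages. This fixes the bonus function, and the labels of free pairs remain independent. Fix a starting state.

We first bound the number of free pairs touched. For each query, record its answer and whether it is clean. There are at most $n^{12W}\le2^{U/3}$ possible records. A record determines the queries and the set of free pairs they touch. It can occur only if all these pairs have nonzero labels. If there are more than $U$ such pairs, this has probability at most $2^{-U}$.

A union bound over records and states shows that, except with probability $2^{s+U/3-U}\le2^{-U/3}$, at most $U$ free pairs are touched from every state.

Next, condition also on which free pairs have label 0. This fixes $\chi$. The remaining free labels are independent and uniform on $\{p_1,\dots,p_K\}$. The answer to a query depends on them only through the pairs it touches, and these pairs are known before the query is answered.

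We may therefore reveal each label when its pair is first touched. For a fixed state and epoch, the number of pairs belonging to the epoch among the first $U$ revealed is dominated by $\mathrm{Bin}(U,R/K)$. Moreover,
$$\frac{mRB}2\ \ge\ \frac{mRN}{1600K}\ \ge\ \frac{6UR}K\ \ge\ 6s.$$
By (2), the probability that this number is at least $mRB/2$ for some state and epoch is at most $2^sK2^{-6s}\le n^{-4}$. □

Lemma 6 holds for all states simultaneously. In particular it holds for the states the algorithm actually visits, however they depend on the labels.

*Proof of Theorem 1(b).* Suppose the events of Lemmas 4–6 hold, and suppose some query reaches $(j,p_{K+1}-1)$ for some $j$. For $1\le t\le K+1$, let $i_t$ be the index of the first query that reaches position $p_t-1$ of some block. Then $i_1\le\dots\le i_{K+1}\le T$. No test for round $t$ occurs before query $i_t$. By Lemma 4, all winners of round $t$ have been tested by query $i_{t+1}$.

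By Lemma 5, at most $K/(5R)\le2J/5$ epochs contain more than $mR/2$ lucky pairs. Consider any other epoch, with rounds $t,\dots,t+R-1$. For each of its pairs that is not lucky, $B$ distinct elements are tested before the winner. Each such element gives a touched free pair belonging to the epoch. These free pairs are distinct, because a free pair determines its block and, through its label, its round.

Thus queries $i_t,\dots,i_{t+R}$ touch at least $mRB/2$ free pairs belonging to the epoch. Lemma 6 gives $i_{t+R}-i_t\ge W$. Summing over these epochs,
$$T\ \ge\ \frac{JW}2\ \ge\ \frac W8\min\left\{K,\frac Us\right\}.$$
For small enough $\gamma$, this implies (1).

Now assume that (1) fails. Then, with probability at least $9/10-o(1)$, no query of the reference run reaches position $p_{K+1}-1$ of any block. In particular, no query is a set whose bonus was deleted in forming $f^\circ$.

We next show that, with probability $1-o(1)$, $G=G^\circ$ on all queries and output blocks of the reference run. These at most $n^2+m$ sets are independent of $O_1,\dots,O_m$. Fix one of them, and let $Z$ be its intersection with $Y$.

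- If $|Z|\ge11\ell\ln n$, then $n^9\ell\,\psi(|Z|)\le n^{10}e^{-|Z|/\ell}<1$. By Lemma 2, both $n^9g(Z)$ and $n^9\varphi(|Z|)$ round up to $n^9\ell$.
- Otherwise, each $|Z\cap O_j|$ is a sum of independent indicators, one per payoff position. Its mean is $|Z|/m\le a/6$, because $m\ge\log^3n$. By (2) and Lemma 2, $g(Z)=\varphi(|Z|)$ except with probability $m2^{-a}$.

Since $a=\Omega(\log^3n)$, a union bound proves the claim.

So, with probability at least $9/10-o(1)$, the runs on $f$ and $f^\circ$ coincide and $G=G^\circ$ on the output blocks. Some output block $A$ has $y\ge\ell$ payoff elements. The increments of $\varphi$ are at most 1, so
$$f(A)\le n^9\big(k-y+\varphi(y)\big)+3n^8\le n^9\big(k-\ell\psi(\ell)\big)+3n^8.$$
Also,
$$\ell\psi(\ell)=(\ell-a)\left(1-\frac1{\ell-a}\right)^{\ell-a}\ge\left(\frac1e-o(1)\right)(1-4\delta)k.$$
Since $\mathrm{OPT}\ge n^9k$, we obtain
$$\frac{f(A)}{\mathrm{OPT}}\le1-\frac1e+\frac{4\delta}e+o(1)<1-\frac1e+\varepsilon.$$
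The success probability is therefore at most $1/10+o(1)$ for every random string. This is less than $1/3$, a contradiction. □

## D Proof of Theorem 2

*Proof.* Compare keys together with their tie-breaking indices, so that keys of different elements are never equal. By submodularity, each stored key bounds its element's current gain, and the cutoff bounds the gains of all unstored elements. Hence every step makes the greedy choice. The memory bound is immediate. Each step makes at most $2n$ queries, which gives the $O(n^2)$ bound.

Let $E$ be the number of recomputations in line 2. We claim that $E\le Q(f)$. Suppose block $j$ recomputes $v$ at its step $p$, having last evaluated it at step $p'<p$. The old key was the largest upper bound, so it was at least the key of the element chosen at step $p$.

Lazy greedy must also evaluate $(j,v)$ at some step in $(p',p]$. Otherwise, by submodularity, its key for $v$ would be stale and at least as large as that old key, and it could not end step $p$. For a fixed pair $(j,v)$ these intervals are disjoint, which proves the claim.

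Consider two consecutive rebuilds of one block. The first must have set a finite cutoff, so it stored $H$ keys above the cutoff. Before the second, each of those $H$ elements was either assigned or recomputed. Each assignment is counted at most once per block. Hence there are at most $m+(E+nm)/H$ rebuilds, each costing at most $n$ queries. The total is at most
$$E+nm+\frac nH(E+nm)\ \le\ \frac{2n}H\big(Q(f)+nm\big).\qquad\square$$

## E Discussion about the Trade-off

**The two remedies.** Let $m,k\ge\log^3n$. Consider any implementation of greedy, including any refinement of the on-the-fly queues, that uses $nm/x$ bits, where $1/\gamma\le x\le\min\{m,k\}$. By Theorem 1, on some instance it makes $\tilde\Omega(x)$ times as many queries as lazy greedy.

Hierarchical partitioning with bounded branching uses $O(n\log n)$ bits on our functions. At that memory, every algorithm either makes $\tilde\Omega(nm\min\{m,k\})$ queries or, with probability above $2/3$, falls below a $1-1/e+\varepsilon$ fraction of the greedy value.

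**The constant.** On our instances, any partition that divides the fixed set $Y$ evenly has value at least $n^9(k-\ell/e)\ge(1-1/e)\mathrm{OPT}$. Such a partition requires no queries. So the threshold $1-1/e$ is exact for this distribution.

**Scope.** Lemma 3 uses the choice of block only to ensure that a smallest block is served next. Theorem 1(a) therefore also holds for plain round-robin greedy with lazy evaluation. The lower bound concerns matching greedy on instances where greedy does well, so it does not exclude fast, small-memory algorithms with a smaller constant worst-case ratio. It is also an oracle bound. We do not know whether a similar trade-off holds for explicitly given facility location functions, such as the nearest neighbor function used by Wang et al. (2019).
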